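# Nonconvergence of Coordinate Descent in Sparse Estimation: A Counterexample Based on the Bernstein Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernstein functions supply a large class of nonconvex penalties for sparse regression. Coordinate descent has been asserted to converge for all of them whenever its univariate subproblems are strongly convex. We show that this is false. We construct a Bernstein penalty and a least squares problem on which cyclic coordinate descent, started at zero, accumulates at every point of a closed curve. The penalty can be arbitrarily close to the logarithmic penalty and can have any prescribed finite number of derivatives at the origin. The design is standardized and has full rank, and both its correlations and the maximum concavity can be arbitrarily small. Three other standard algorithms fail on the same problem, and the objective violates the Kurdyka–Łojasiewicz inequality. Thus an exponential moment of the Lévy measure guarantees convergence, but no single polynomial moment does.

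## 1 Introduction

Penalized least squares is a standard way to select variables in regression. The lasso (Tibshirani, 1996) shrinks large coefficients, and concave penalties such as SCAD (Fan and Li, 2001) and MCP (C.-H. Zhang, 2010) were designed to reduce this bias. They are commonly fitted by cyclic coordinate descent (Breheny and Huang, 2011; Mazumder et al., 2011). Because the objective is nonconvex, the estimator is in practice defined as the limit of the iterates. It is therefore important to know that the limit exists.

Z. Zhang (2015) unified many concave penalties, including the KEP, LOG, LFR and EXP functions, as Bernstein functions. He observed that the analysis of Mazumder et al. (2011) shows only that the steps are square summable. Using the Kurdyka–Łojasiewicz (KL) inequality, he then stated that the iterates have finite length and converge for every Bernstein penalty whose subproblems are strongly convex. Convergence of bounded iterates is also known for the lasso (Khare and Rajaratnam, 2014) and for MCP and SCAD (Xu and Yin, 2017; Jiao et al., 2021).

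On the other hand, descent methods can fail for general objectives. The cycling example of Powell (1973) uses subproblems that are not strictly convex. Palis and de Melo (1982) and Absil et al. (2005) gave smooth functions with spiralling gradient curves. Bolte and Pauwels (2022) made alternating minimization fail for a $C^k$ convex function, and Tao (2026) realized a spiral for a splitting method by Whitney extension.

These spiral examples are free to shape a smooth function of several variables around the desired trajectory. A Bernstein-penalized regression offers no such freedom. Its variables interact only through a convex quadratic, and its single univariate nonlinearity is analytic on $(0,\infty)$ and obeys infinitely many sign constraints. We know of no earlier example of nonconvergence in this class.

In this paper we give one. Our contributions are the following.

- We construct Bernstein penalties for which a least squares problem has an exact closed curve of critical points (Theorem 4).
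- By coupling copies of that problem, we create a valley that spirals onto a closed curve (Theorem 5). Every continuously differentiable descent map has an orbit that follows the valley forever (Theorem 6).
- We deduce that coordinate descent from zero need not converge (Theorem 7). This disproves the global convergence theorem of Z. Zhang (2015) in its stated generality. The theorem remains valid for his generalized Gamma family, and Proposition 8 records conditions that restore it.

Section 2 fixes the setting. Sections 3 and 4 construct the penalty and the regression problem. Section 5 analyzes the algorithms, and Section 6 concludes. Auxiliary lemmas are in Appendix A, and the main proofs are in Appendix B.

## 2 Preliminaries

**Definition 1.** A *Bernstein penalty* is a function
$$\Phi(s)=\int_0^\infty(1-e^{-su})\,\nu(du),\qquad s\ge0,$$
where $\nu$ is a nonzero measure on $(0,\infty)$ with $\int(u+u^2)\,\nu(du)<\infty$. Its *maximum concavity* is $\zeta(\Phi)=-\Phi''(0)$.

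We have $\Phi\in C^k[0,\infty)$ exactly when $\int u^k\nu(du)<\infty$. We say that $\Phi$ has an *exponential moment* if $\int_1^\infty e^{cu}\nu(du)<\infty$ for some $c>0$. In that case $\Phi$ extends analytically across $0$. The KEP, LOG, LFR and EXP penalties all have exponential moments.

For a design $X$ with $p$ columns of unit length, consider
$$F(b)=L(b)+\lambda\sum_{j=1}^p\Phi(|b_j|),\qquad L(b)=\tfrac12\|y-Xb\|^2. \tag{1}$$
We assume $\lambda>0$ and $\lambda\zeta(\Phi)<1$. Then $F$ is strongly convex in each coordinate and the thresholding operator is continuous. We study four algorithms.

- *Coordinate descent* (CD) minimizes $F$ over $b_1,\dots,b_p$ in turn. One sweep is one iteration.
- *Proximal alternating linearized minimization* (PALM; Bolte et al., 2014) makes the same sweep. In each update it replaces $L$ by its linearization plus $\mu/2$ times the squared step, with a constant $\mu>1$.
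- *Proximal gradient* (PG) makes this replacement in all coordinates at once, with a constant $\mu>\|X\|^2$.
- *Local linear approximation* (LLA; Zou and Li, 2008) maps $b$ to the minimizer over $b'$ of $L(b')+\lambda\sum_j\Phi'(|b_j|)|b'_j|$.

**Definition 2.** The function $F$ has the *KL property* at $\bar b$ if there are $\eta>0$ and a continuous concave function $\psi$ on $[0,\eta)$, with $\psi(0)=0$ and a positive continuous derivative on $(0,\eta)$, such that
$$\psi'\big(F(b)-F(\bar b)\big)\,\mathrm{dist}\big(0,\partial F(b)\big)\ge1$$
for all $b$ near $\bar b$ with $0<F(b)-F(\bar b)<\eta$. Here $\partial$ is the limiting subdifferential.

We use three known facts.

**(F1)** For some $c,C>0$, the CD iterates satisfy
$$F(b^{(n)})-F(b^{(n+1)})\ge c\|b^{(n+1)}-b^{(n)}\|^2,\qquad \mathrm{dist}\big(0,\partial F(b^{(n+1)})\big)\le C\|b^{(n+1)}-b^{(n)}\|.$$
If they are bounded, their limit points form a connected set of critical points on which $F$ is constant (Z. Zhang, 2015, Section 5).

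**(F2)** A sequence satisfying these two inequalities converges if $F$ has the KL property at one of its limit points (Attouch et al., 2013, Theorem 2.9).

**(F3)** A continuous subanalytic function on $\mathbb R^p$ has the KL property everywhere (Bolte et al., 2007).

It is convenient to standardize the data only at the end.

**Definition 3.** For a given $\Phi$, an *objective* is a function on $[0,\infty)^p$, for any $p$, of the form
$$E(b)=\tfrac12b^TAb-a^Tb+a_0+\sum_j\Phi(b_j)$$
with $A$ symmetric positive definite.

Sums of objectives in disjoint variables are objectives. So is an objective plus the square of an affine function.

## 3 Bernstein Penalties with a Closed Curve of Critical Points

Fix an integer $k\ge3$ and put
$$\alpha=k+\tfrac12,\qquad \beta=\alpha(1+10i),\qquad d=4\alpha\ge14.$$

**Theorem 4.** *Let $\Phi_0$ be a Bernstein penalty with an exponential moment and $\Phi_0'(0)=1$, and let $\varepsilon>0$. There is a Bernstein penalty $\Phi$ with the following properties.*

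*(a) $\Phi\in C^k[0,\infty)$, $\Phi'(0)=1$, and $|\Phi'-\Phi_0'|+|\Phi''-\Phi_0''|\le\varepsilon$ on $[0,\infty)$.*

*(b) For small $s\ge0$ we have $\Phi=\Phi_{\rm an}+\Psi$, where $\Phi_{\rm an}$ is analytic at $0$ and*
$$\Psi(s)=c_0s^\alpha+\mathrm{Re}(c_1s^\beta),\qquad c_0\in\mathbb R,\quad c_1\in\mathbb C\setminus\{0\}.$$

*(c) Some objective $E_\circ$ has an embedded analytic curve $\gamma:\mathbb R/2\pi\mathbb Z\to(0,\infty)^N$ of critical points, along which $E_\circ=0$ and $\nabla^2E_\circ$ has rank $N-1$. There is a linear map $Z:\mathbb R^N\to\mathbb C$ such that $Z(\gamma')$ never vanishes and $\arg Z(\gamma')$ is a diffeomorphism of $\mathbb R/2\pi\mathbb Z$.*

**Remark 1.** Part (c) is the main difficulty, because it imposes infinitely many equations on an analytic function. We arrange that, on a small scale, $\Phi'$ is nearly an affine function plus $s^{3/2}$. This gives an explicit approximate curve. We then make the curve exact by adding a Cauchy integral whose singularities lie in the left half-plane. The inverse Laplace transform of this correction decays exponentially, so complete monotonicity survives.

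**Remark 2.** Kaloshin and Zhang (2017) created continuous families of periodic billiard orbits by small analytic perturbations. Like them, we remove the resonant Fourier modes by changing the function and the other modes by changing the curve.

## 4 A Regression Problem with a Spiral Valley

Let $\Phi$ be as in Theorem 4. Extend it to small $s<0$ by $\Phi_{\rm an}$, that is, set $\Psi=0$ there. The extension is concave and $C^3$. It serves only to define objectives on open sets, and no iterate will use it.

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there is an objective $E$ whose matrix $A$ has constant diagonal $D\ge\zeta(\Phi)/\varepsilon$ and off-diagonal entries at most $\varepsilon D$ in absolute value, with the following properties. There are a constant $M>0$, a closed curve $\mathcal C\subset[0,\infty)^p$, and smooth coordinates $(\theta,t,w)\in(\mathbb R/2\pi\mathbb Z)\times\mathbb R\times\mathbb R^{p-2}$ near $\mathcal C=\{t=0,w=0\}$ such that:*

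*(a) On $\mathcal C$, both $E$ and $\nabla E$ vanish, and $\ker\nabla^2E$ is spanned by $\partial_\theta$ and $\partial_t$.*

*(b) $\nabla E(\theta,t,0)=O(t^{d-4})$ as $t\downarrow0$.*

*(c) For each fixed $K$, if $t>0$ is small enough and $\|w\|\le Kt^{d-5}$, then all $b_j$ are positive and*
$$E=Mt^d\big(2+\cos(10d\log t+2\theta)+R\big),\qquad |R|,\ |t\partial_tR|,\ |\partial_\theta R|\le\tfrac1{100}. \tag{2}$$

**Remark 3.** Formula (2) describes a valley of the Palis–de Melo type, whose floor descends as it winds around $\mathcal C$. To build it, we use $\gamma$ as a mechanism that moves at no cost and approximately squares its input. Quadratic couplings combine such mechanisms into multipliers, in the spirit of the linkages of Kempe (1876). These cancel all low-order terms of $\Phi$ at the origin except the oscillating part of $\Psi$.

## 5 Convergence Analysis

The valley has unstable transverse directions, so we must show that some orbit stays in it.

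**Theorem 6.** *Let $E$ be as in Theorem 5. Let $T$ be a $C^1$ map defined near $\mathcal C$ such that, for some $c,C>0$,*
$$\|T(b)-b\|\le C\|\nabla E(b)\|,\qquad E(T(b))\le E(b)-c\|\nabla E(b)\|^2. \tag{3}$$
*Then every neighborhood of $\mathcal C$ contains an orbit of $T$ that lies in $(0,\infty)^p$ and whose set of limit points is $\mathcal C$.*

Our main result follows.

**Theorem 7.** *Let $\Phi_0$ be a Bernstein penalty with an exponential moment and $\Phi_0'(0)=1$, for example $\log(1+s)$. Let $k\ge3$ and $\varepsilon\in(0,1)$. There are a Bernstein penalty $\Phi\in C^k[0,\infty)$, data $X,y$, and $\lambda>0$ such that:*

*(i) $\Phi'(0)=1$, $\sup(|\Phi'-\Phi_0'|+|\Phi''-\Phi_0''|)\le\varepsilon$, and $\lambda\zeta(\Phi)\le\varepsilon$.*

*(ii) $X$ has full column rank. Its columns have mean zero and unit length, and their pairwise inner products are at most $\varepsilon$ in absolute value.*

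*(iii) The CD iterates for (1), started at $0$, are bounded, and their limit points form an embedded closed curve. In particular, they have infinite length and do not converge.*

*(iv) Each of PALM, PG and LLA has a starting point that gives the same set of limit points.*

*(v) $F$ fails the KL property at every point of this curve.*

**Remark 4.** The example satisfies the hypotheses of the global convergence theorem in Section 5 of Z. Zhang (2015), for both of his algorithms. The step that fails there is the assertion that $\Phi(|b|)$ is subanalytic. A Bernstein function is analytic on $(0,\infty)$, but it need not be subanalytic at $0$.

Our penalty $\lambda\Phi(|b|)$ is also symmetric, with a bounded positive derivative in $|b|$ and second derivative at least $-\varepsilon>-1$. These are the conditions on the penalty in Theorem 4 of Mazumder et al. (2011). Hence the gap that Z. Zhang noticed in their argument cannot be closed under those conditions.

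The next result shows that several features of the example are unavoidable.

**Proposition 8.** *Let $\Phi$ be any Bernstein penalty, let $\lambda\zeta(\Phi)<1$, and suppose that the CD iterates for (1) are bounded. They converge in each of the following cases:*

*(a) $\Phi$ has an exponential moment;*

*(b) some limit point is a local minimizer of $F$;*

*(c) $y$ lies outside a Lebesgue null set that depends only on $X$, $\lambda$ and $\Phi$.*

Part (a) is Z. Zhang's argument, in a setting where it applies. Part (b) uses a fourth derivative and is related to the nondegeneracy of $\ell_q$-penalized local minimizers proved by Hu et al. (2017). Part (c) is a standard transversality argument.

## 6 Conclusion

Complete monotonicity of the derivative does not make coordinate descent converge, even with a continuous thresholding operator, a standardized incoherent design and a start at zero. An exponential moment of the Lévy measure suffices, whereas $\int u^k\nu(du)<\infty$ does not suffice for any $k$. The guarantee for KEP, LOG, LFR and EXP can be destroyed by an arbitrarily small perturbation within the Bernstein class.

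The example concerns worst-case guarantees. By Proposition 8, its response vector must be exceptional and its limit points cannot be local minimizers. We have not estimated its dimension. We also leave open the case in which $\nu$ has all polynomial moments but no exponential moment.

## Appendix A. Several Auxiliary Results

### A.1 A Functional Equation

Let $h=\log2$, $\mathbb S=\{|\mathrm{Im}\,\theta|<h\}$ and $\Lambda=\mathbb R-ih$. Integrals over $\Lambda$ run over one period, from left to right. For $j=0,1$, let $\mathcal W_j$ and $\mathcal V_j$ be the Banach algebras of series $f=\sum_{m\in\mathbb Z}f_me^{im\theta}$ with norms
$$\|f\|_{\mathcal W_j}=\sum_m(1+|m|)^j2^{|m|}|f_m|,\qquad \|f\|_{\mathcal V_j}=\sum_m(1+|m|)^j2^{m}|f_m|.$$
Elements of $\mathcal W_j$ are holomorphic on $\mathbb S$ and restrict to elements of $\mathcal V_j$ on $\Lambda$. Every smooth periodic function on $\Lambda$ lies in $\mathcal V_1$. Let $\mathcal H\subset\mathcal W_1$ consist of the even series with real coefficients.

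Put
$$\kappa(\theta)=\tfrac43+\cos\theta,\qquad x_*=\kappa^2,\qquad g_*(s)=s^{3/2}.$$
Since $\cosh h=5/4$, we have $\mathrm{Re}\,\kappa\ge1/12$ on $\overline{\mathbb S}$. Thus $x_*$ avoids $(-\infty,0]$ there, and $g_*\circ x_*=\kappa^3$. Fix an open neighborhood $U$ of $x_*(\overline{\mathbb S})$ that is symmetric about $\mathbb R$ and relatively compact in $\mathbb C\setminus(-\infty,0]$. Let $\mathcal G$ be the space of bounded holomorphic functions on $U$ with $g(\bar s)=\overline{g(s)}$, under the supremum norm.

On $\Lambda$, the function $\kappa$ takes the value $\frac13+\frac9{20}i$, whose square has real part below $-1/20$. Hence
$$\Lambda_-=\{\omega\in\Lambda:\mathrm{Re}\,x_*(\omega)\le-1/20\}$$
has nonempty interior. It is invariant under $\omega\mapsto-\bar\omega$. Let $\mathcal R\subset\mathcal V_1$ consist of the series with real coefficients that vanish off $\Lambda_-$. For $x\in\mathcal H$ and $\rho\in\mathcal R$, define
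$$\chi_{x,\rho}(s)=\frac1{2\pi i}\int_\Lambda\frac{\rho(\omega)x'(\omega)}{x(\omega)-s}\,d\omega .$$
The substitution $\omega\mapsto-\bar\omega$ conjugates $x$, $\rho$ and $x'/i$. So $\chi_{x,\rho}$ is real at real points of its domain.

**Lemma 9.** *For $x\in\mathcal H$ near $x_*$, the maps $(x,g)\mapsto g\circ x$ and $(x,\rho)\mapsto\chi_{x,\rho}\circ x$ are well defined and smooth, with values in $\mathcal H$.*

*Proof.* Cauchy estimates on a slightly wider strip give $\|g^{(n)}\circ x_*\|_{\mathcal W_1}\le n!\,C^{n+1}\|g\|$. Taylor expansion about $x_*$ proves the first claim.

For the second claim, let
$$\Delta_x(\omega,\theta)=\frac{x(\omega)-x(\theta)}{\cos\omega-\cos\theta}.$$
We regard it as an element of the algebra of double Fourier series $\sum f_{jl}e^{ij\omega+il\theta}$ with norm $\sum2^{|j|+|l|}|f_{jl}|$. For $m\ge1$, the quotient
$$\frac{\cos m\omega-\cos m\theta}{\cos\omega-\cos\theta}=\frac{\sin\frac m2(\omega+\theta)}{\sin\frac12(\omega+\theta)}\cdot\frac{\sin\frac m2(\omega-\theta)}{\sin\frac12(\omega-\theta)}$$
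is a sum of distinct monomials with $|j|+|l|\le m-1$. Its norm is therefore at most $4m2^m$, and $x\mapsto\Delta_x$ is bounded and linear on $\mathcal H$.

The element $\Delta_{x_*}=\kappa(\omega)+\kappa(\theta)$ is invertible, because its reciprocal is holomorphic near $\overline{\mathbb S}\times\overline{\mathbb S}$. Thus $\Delta_x^{-1}$ exists and depends smoothly on $x$ near $x_*$. In particular, $x(\theta)\ne x(\omega)$ for $\theta\in\mathbb S$ and $\omega\in\Lambda$.

For such $\theta$ and $\omega$,
$$\frac{-\sin\omega}{\cos\omega-\cos\theta}=i\Big(1+2\sum_{m\ge1}e^{-im\omega}\cos m\theta\Big).$$
Consequently the operator
$$\mathsf K_0f(\theta):=\frac1{2\pi i}\int_\Lambda\frac{-f(\omega)\sin\omega}{\cos\omega-\cos\theta}\,d\omega=f_0+2\sum_{m\ge1}f_m\cos m\theta \tag{4}$$
is bounded from $\mathcal V_0$ to $\mathcal W_0$. It follows that
$$\mathsf S_xf(\theta):=\frac1{2\pi i}\int_\Lambda\frac{f(\omega)\,d\omega}{x(\omega)-x(\theta)}=-\sum_{j,l}(\Delta_x^{-1})_{jl}\,e^{il\theta}\,\mathsf K_0\Big[\frac{e^{ij\omega}f}{\sin\omega}\Big](\theta)$$
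is bounded from $\mathcal V_0$ to $\mathcal W_0$ and depends smoothly on $x$.

Finally,
$$\chi_{x,\rho}\circ x=\mathsf S_x[\rho x'],\qquad(\chi_{x,\rho}\circ x)'=x'\,\mathsf S_x[\rho'],$$
where the second identity comes from integration by parts. Both right sides are smooth maps into $\mathcal W_0$, which gives smoothness into $\mathcal W_1$. The composition is even and real on $\mathbb R$, so it lies in $\mathcal H$. ∎

For $N\ge6$ we define three Fourier multipliers with $N$-periodic symbols.

- $\Pi$ keeps the frequencies congruent to $0,\pm1,\pm2$ modulo $N$.
- $\Pi_0$ keeps the multiples of $N$.
- $B_0$ multiplies the frequencies congruent to $m$, for $|m|\le2$, by $-(\kappa^3)_m/(\kappa^2)_m$, and annihilates the others.

The denominators are positive. Since $\kappa^2$ and $\kappa^3$ have degrees $2$ and $3$, we have $\Pi x_*=x_*$ and
$$B_0x_*+\Pi\kappa^3=0. \tag{5}$$

**Lemma 10.** *There is an $N\ge6$ such that, for $(g,\sigma)\in\mathcal G\times\mathbb R$ near $(g_*,0)$, the equation*
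$$(I-\Pi+B_0)x+\big(\Pi+\sigma(I-\Pi)\big)\big[(g+\chi_{x,\rho})\circ x\big]=0 \tag{6}$$
*has a solution $(x,\rho)\in\mathcal H\times\mathcal R$. The solution tends to $(x_*,0)$ as $(g,\sigma)\to(g_*,0)$.*

*Proof.* By (5), the pair $(x_*,0)$ solves (6) at $(g_*,0)$. The derivative with respect to $(x,\rho)$ at this point is
$$(v,\rho)\longmapsto(I-\Pi+B_0)v+\Pi\big(\tfrac32\kappa v+\chi_{x_*,\rho}\circ x_*\big). \tag{7}$$
By Lemma 9 and the implicit function theorem, it suffices to find a bounded right inverse of (7).

On the range of $\Pi$, the operator $v\mapsto B_0v+\frac32\Pi(\kappa v)$ acts on each cluster of frequencies $nN+\{-2,\dots,2\}$ by one fixed symmetric tridiagonal $5\times5$ matrix $J$. Its off-diagonal entries are $3/4$, so a null vector is determined by its first entry. Differentiating (5) in $\theta$ shows that the coefficients of $x_*'$ form a null vector. Hence $\ker J$ is exactly the line spanned by $(m(x_*)_m)_{|m|\le2}$.

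It follows that $\Pi f$ lies in the range of this operator exactly when $\Pi_0(x_*'f)=0$. In that case a preimage is obtained by applying the pseudoinverse of $J$ to each cluster. This operation preserves evenness and real coefficients. It is bounded because the weights within a cluster are comparable.

Given a target $e\in\mathcal H$ for (7), set $(I-\Pi)v=(I-\Pi)e$. By the preceding paragraph, we can solve for $\Pi v$ once $\rho$ satisfies
$$\Pi_0\big(x_*'\cdot(\chi_{x_*,\rho}\circ x_*)\big)=r,\qquad r:=\Pi_0\big(x_*'\cdot(e-\tfrac32\kappa(I-\Pi)e)\big). \tag{8}$$
Here $r$ belongs to the space $\mathcal O_N\subset\mathcal W_1$ of odd series with imaginary coefficients and frequencies in $N\mathbb Z$.

Fix a smooth real periodic function $\eta$ on $\Lambda$ that is even in $\mathrm{Re}\,\omega$, supported in $\Lambda_-$, and of mean one. For $r\in\mathcal O_N$, let $r_+$ be its positive-frequency part, and try
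$$\rho=\eta r_+/x_*'.$$
Since $x_*'$ has no zero on $\Lambda$, we have $\rho\in\mathcal R$ and $\|\rho\|_{\mathcal V_1}\le C\|r\|_{\mathcal W_1}$, with $C$ independent of $N$.

Logarithmic differentiation of $x_*(\omega)-x_*(\theta)=(\cos\omega-\cos\theta)(\kappa(\omega)+\kappa(\theta))$ gives
$$\chi_{x_*,\rho}\circ x_*=\mathsf K_0\rho+\mathsf K_1\rho,\qquad \mathsf K_1\rho(\theta)=\frac1{2\pi i}\int_\Lambda\frac{-\rho(\omega)\sin\omega}{\kappa(\omega)+\kappa(\theta)}\,d\omega .$$

By (4), the coefficients of $x_*'\mathsf K_0\rho$ at frequencies $\ge2$ equal those of $x_*'\rho=\eta r_+$. Moreover, $\Pi_0(\eta r_+)=(\Pi_0\eta)r_+$, and $x_*'\mathsf K_0\rho$ is odd. Therefore
$$\|\Pi_0(x_*'\mathsf K_0\rho)-r\|_{\mathcal W_1}\le\|\Pi_0\eta-1\|_{\mathcal V_1}\|r\|_{\mathcal W_1}.$$

The function $x_*'\mathsf K_1\rho$ is also odd. It is holomorphic and bounded by $C\|r\|_{\mathcal W_1}$ on $|\mathrm{Im}\,\theta|\le h'$, where $\cosh h'=4/3$ and so $h'>h$. Therefore
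$$\|\Pi_0(x_*'\mathsf K_1\rho)\|_{\mathcal W_1}\le C\|r\|_{\mathcal W_1}\sum_{n\ge1}(1+nN)e^{-(h'-h)nN}.$$

In both estimates the coefficient of $\|r\|_{\mathcal W_1}$ tends to zero as $N\to\infty$. For large $N$, the map from $r$ to the left side of (8) is thus within $1/2$ of the identity on $\mathcal O_N$. A Neumann series now solves (8) by a bounded linear operator. ∎

### A.2 Cells

In this subsection $\Phi$ is as in Theorem 4, whose proof uses only Section A.1. A function is *Morse–Bott* along a manifold of critical points if the kernel of its Hessian at each of these points equals the tangent space.

**Lemma 11.** *If $H$ is symmetric and the vector $e$ is not orthogonal to $\ker H$, then $\ker(H+ee^T)=\ker H\cap e^\perp$. Consequently, suppose that $f$ is Morse–Bott along $\mathcal M$ and that $\ell$ is an affine function whose restriction to $\mathcal M$ has nowhere vanishing differential. Then $f+\ell^2/2$ is Morse–Bott along $\mathcal M\cap\{\ell=0\}$.*

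*Proof.* Suppose $Hv+(e^Tv)e=0$. Pairing with some $v_0\in\ker H$ for which $e^Tv_0\ne0$ gives $e^Tv=0$, and then $Hv=0$. The reverse inclusion is clear. For the consequence, take $e=\nabla\ell$. ∎

A *cell* consists of an objective $E$, a *base point* $b^\circ\in[0,\infty)^p$, and an affine *input* $\iota$. We require that $E$, $\nabla E$ and $\iota$ vanish at $b^\circ$, and that $\ker\nabla^2E(b^\circ)$ is a line not orthogonal to $\nabla\iota$. The cell is *regular* if all coordinates of $b^\circ$ are positive. Let $E_{\rm an}$ be obtained from $E$ by using $\Phi_{\rm an}$ in the coordinates that vanish at $b^\circ$. It is analytic near $b^\circ$ and has the same Hessian there as $E$.

This Hessian is nondegenerate along the hyperplane $\{\iota=0\}$. Hence, for small $\tau$, the restriction of $E_{\rm an}$ to $\{\iota=\tau\}$ has a unique critical point $\gamma_E(\tau)$ near $b^\circ$, and it is analytic in $\tau$. We call $\gamma_E$ the *curve* of the cell and $V(\tau)=E_{\rm an}(\gamma_E(\tau))$ its *potential*.

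We have $\nabla E_{\rm an}(\gamma_E(\tau))=V'(\tau)\nabla\iota$. Differentiating at $0$ and pairing with the kernel gives $V''(0)=0$. Thus $V=O(\tau^3)$, and near $b^\circ$
$$E_{\rm an}-V\circ\iota\ \text{ vanishes on }\gamma_E\text{ and is Morse–Bott along }\gamma_E. \tag{9}$$

The *basic cell* is $E_\circ$ with base point $\gamma(0)$. By Theorem 4(c), $\gamma'(0)$ and $\gamma''(0)$ are linearly independent. We can therefore choose an input $\iota$ and an affine *output* $o$ such that $o=\mathrm{Sq}(\iota)$ along $\gamma$ near $\gamma(0)$, where $\mathrm{Sq}(\tau)=\tau^2+O(\tau^3)$ is analytic. The potential of the basic cell is zero.

Let $\ell$ be an affine function of the variables of an objective $E_1$. To *attach* a cell $(E_2,\iota_2)$ to $\ell$ means to form, with new variables for $E_2$, the objective
$$E_1+E_2+\tfrac12(\iota_2-\ell)^2.$$
If $(E_1,\iota_1)$ is a cell and $\ell$ vanishes at its base point, Lemma 11 shows that the result is a cell with input $\iota_1$. Write $\tilde\ell(\tau)=\ell(\gamma_{E_1}(\tau))$ and $r(\tau)=|V_2'(\tilde\ell(\tau))|$. The new curve and potential are
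$$\big(\gamma_{E_1}(\tau),\gamma_{E_2}(\tilde\ell(\tau))\big)+O(r),\qquad V_1(\tau)+V_2(\tilde\ell(\tau))+O(r^2). \tag{10}$$
Indeed, at the point displayed in (10), the gradient along $\{\iota_1=\tau\}$ is $O(r)$, and the Hessian along this hyperplane is uniformly nondegenerate.

**Lemma 12.** *(a) For every integer $l\ge4$ and every real $c$, there is a regular cell with potential $c\tau^l+O(\tau^{l+1})$.*

*(b) There is a cell whose base point has exactly one zero coordinate $u$, such that $u=\tau^2+O(\tau^3)$ along its curve and $V(\tau)=-c_0\tau^{2\alpha}+O(\tau^{2\alpha+1})$.*

*Proof.* We first show that, for each $m\ge2$, some regular cell with zero potential has an affine function $o_m$ equal to $\tau^m+O(\tau^{m+1})$ along its curve. The basic cell gives $m=2$. Given $o_m$, attach basic cells to $\iota$, $o_m$ and $\iota+o_m$. Formula (10) is then exact, and the identity
$$\tfrac12\big[\mathrm{Sq}(v+v')-\mathrm{Sq}(v)-\mathrm{Sq}(v')\big]=vv'\big(1+O(|v|+|v'|)\big)$$
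supplies $o_{m+1}$.

(a) For $c=0$, use the basic cell. For $c\neq0$ and $l=2m$, add $\eta o_m^2$ to the cell just constructed, where $\eta$ is small and has the sign of $c$. The matrix $A$ stays positive definite. The Hessian keeps its one-dimensional kernel, because $\nabla o_m$ is orthogonal to it and $\eta$ is small. At the old curve, the gradient along $\{\iota=\tau\}$ is $O(|\eta\tau^m|)$. The new potential is therefore $(\eta+O(\eta^2))\tau^{2m}+O(\tau^{2m+1})$. Rescaling the input gives the coefficient $c$.

For $l=2m+1$, take regular cells $E_\pm$ with potentials $\pm\tau^{2m}+c_\pm\tau^{2m+1}+O(\tau^{2m+2})$. Attach a basic cell, with output $o$, to the input $\iota$ of $E_+$. Then attach $E_-$ to $\iota+ao$, where $a\in\mathbb R$. Since $4m-2\ge2m+2$, formula (10) gives the potential
$$(c_++c_--2ma)\tau^{2m+1}+O(\tau^{2m+2}).$$
Choose $a$ so that the coefficient is $c$.

(b) The function $\Phi(u)-\Phi'(0)u-\frac12\Phi''(0)u^2$ is a one-variable cell with base point $0$ and input $u$. Attach it to the output of a basic cell. By (10), $u=\tau^2+O(\tau^3)$ and $V=O(\tau^6)$.

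Now attach cells from (a) to the input, successively for $l=6,7,\dots,2\alpha$. Each changes $u$ by $O(\tau^5)$. Each adds an arbitrary multiple of $\tau^l$ to the potential and leaves the lower-order terms unchanged. We can thus prescribe all coefficients through order $2\alpha$. ∎

Let $\mathcal P$ be the set of functions $P(\theta)=a(1+q\cos(2\theta-\theta_0))$ with $a>0$, $|q|<1$ and $\theta_0\in\mathbb R$.

**Lemma 13.** *There are $P_1,\dots,P_m\in\mathcal P$ and $M>0$ such that*
$$\Big\|\frac{c_1}{M}\sum_{j=1}^mP_j^{2\beta}-e^{2i\theta}\Big\|_{C^1}\le\frac{10^{-4}}{d}.$$

*Proof.* Consider the $C^1$ closure of all such normalized sums. Since repetitions are allowed, it is the closed convex cone generated by the functions $c_1P^{2\beta}$. Replacing $P$ by $aP$ multiplies a generator by $a^{2\beta}$, whose argument is arbitrary. The cone is therefore a complex linear subspace. It contains
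$$\lim_{q\to0}\frac{(1+q\cos(2\theta-\theta_0))^{2\beta}-1}{q}=2\beta\cos(2\theta-\theta_0)$$
for every $\theta_0$, and hence it contains $e^{2i\theta}$. ∎

## Appendix B. The Proofs

### B.1 The Proof of Theorem 4

*The penalty.* For small $\delta>0$, define
$$f_1(s)=\int_0^\infty e^{-su}n_\delta(u)\,du,\qquad n_\delta(u)=\frac3{4\sqrt\pi}\max(u,\delta)^{-5/2}e^{-\delta u},$$
$$f_2(s)=\int_1^\infty e^{-su}u^{-\alpha}\big(1+\cos(10\alpha\log u)\big)\,du.$$
The difference $f_1''(s)-\frac34(s+\delta)^{-1/2}$ is an integral over $0<u<\delta$. It is entire and $O(\delta^{1/2})$ on compact sets. For $z\in\{\alpha,\beta,\bar\beta\}$, the classical expansion of the exponential integral gives
$$\int_1^\infty e^{-su}u^{-z}du=\Gamma(1-z)s^{z-1}-\sum_{n\ge0}\frac{(-s)^n}{n!\,(n+1-z)}. \tag{11}$$
Thus $f_1$ and $f_2$ extend holomorphically to $\mathbb C\setminus(-\infty,0]$.

Put
$$f(s)=\delta^{-3}\Phi_0'(\delta^2s)+f_1(s)+\delta f_2(s),\qquad g(s)=f(s)-q_0+q_1s,$$
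where $q_0,q_1$ are chosen so that $g(1)=1$ and $g'(1)=3/2$. Since $\Phi_0$ is analytic at $0$, we have $g''\to\frac34s^{-1/2}$ locally uniformly in the slit plane as $\delta\to0$. Hence $g\to g_*$ in $\mathcal G$. Also,
$$q_1=\tfrac32-f'(1)\ge-\delta^{-1}\Phi_0''(\delta^2)\to\infty.$$

Apply Lemma 10 with this $g$ and $\sigma=\delta$, and write $\chi=\chi_{x,\rho}$. Define $\Phi$ by $\Phi(0)=0$ and
$$\Phi'(s)=\delta^3(f+\chi)(s/\delta^2)=\Phi_0'(s)+\delta^3(f_1+\delta f_2+\chi)(s/\delta^2).$$

*Parts (a) and (b).* For small $\delta$ we have $\mathrm{Re}\,x\le-1/40$ on $\Lambda_-$. Therefore $\chi$ is the Laplace transform of the real function
$$n_\chi(u)=-\frac1{2\pi i}\int_\Lambda\rho(\omega)x'(\omega)e^{ux(\omega)}d\omega,\qquad|n_\chi(u)|\le C\|\rho\|_{\mathcal V_1}e^{-u/40}.$$
For $\delta\le1/80$ we have $n_\delta(u)\ge ce^{-u/40}$ with an absolute constant $c>0$. Since $\rho\to0$, it follows that $n_\delta+n_\chi\ge0$ for small $\delta$.

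Thus $\Phi'$ is the Laplace transform of a finite positive measure on $(0,\infty)$. Its moments through order $k-1$ are finite, because $\alpha=k+\frac12$. So $\Phi$ is a Bernstein penalty in $C^k[0,\infty)$.

The bounds $f_1(0)=O(\delta^{-3/2})$ and $f_1'(0)=O(\delta^{-1/2})$ give
$$\sup|\Phi'-\Phi_0'|=O(\delta^{3/2}),\qquad\sup|\Phi''-\Phi_0''|=O(\delta^{1/2}).$$
The functions $\Phi_0'$, $f_1$ and $\chi$ are analytic at $0$. Integrating (11) therefore gives (b), and $c_1\ne0$ because $\Gamma$ has no zeros.

*Part (c).* Put $B=B_0+\delta^{-1}(I-\Pi)$. Equation (6) is equivalent to $Bx+(g+\chi)\circ x=0$.

Let $\theta_j=2\pi j/N$. A multiplier with a real, even, $N$-periodic symbol is a linear combination of the shifts by $\theta_j$. It acts on the vectors $(x(\theta+\theta_j))_{j=1}^N$ as a real symmetric circulant matrix, whose eigenvalues are the values of the symbol. We denote this matrix by the same letter. The curve
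$$\gamma(\theta)=\delta^2\big(x(\theta+\theta_j)\big)_{j=1}^N,\qquad\theta\in\mathbb R,$$
is positive and analytic, and it satisfies
$$\delta(B+q_1I)\gamma-\delta^3q_0\mathbf 1+\big(\Phi'(\gamma_j)\big)_j=0.$$
The eigenvalues of $B$ are bounded below independently of $\delta$, and $q_1\to\infty$. So $A=\delta(B+q_1I)$ is positive definite for small $\delta$. Hence $\gamma$ consists of critical points of an objective $E_\circ$. We choose the constant term so that $E_\circ=0$ on $\gamma$.

The Hessian at $\gamma(\theta)$ is $\delta\big(B+\mathrm{diag}\,(g+\chi)'(x(\theta+\theta_j))\big)$. Multiply it on the left by the invertible matrix $\delta^{-1}(\Pi+\delta(I-\Pi))$. As $\delta\to0$, the product converges, uniformly in real $\theta$, to
$$I-\Pi+B_0+\tfrac32\Pi\,\mathrm{diag}\,\kappa(\theta+\theta_j).$$
In the Fourier basis $(e^{im(\theta+\theta_j)})_j$, this limit is block triangular with diagonal blocks $I$ and $J$. Its rank is $N-1$. The Hessian therefore has rank at least $N-1$ for small $\delta$, and it annihilates $\gamma'$.

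Take $Z(b)=N^{-1}\sum_jb_je^{-i\theta_j}$. Then
$$\delta^{-2}Z(\gamma(\theta))=\sum_{m\equiv1\ (\mathrm{mod}\ N)}x_me^{im\theta}\longrightarrow\tfrac43e^{i\theta}\quad\text{in }C^2(\mathbb R/2\pi\mathbb Z).$$
For small $\delta$, this shows that $\gamma$ is embedded, that the rank is exactly $N-1$, and that $Z$ has the stated property.

Finally, divide $\Phi$ and $E_\circ$ by $\Phi'(0)=1+o(1)$. This gives (a) and preserves (b) and (c). ∎

### B.2 The Proof of Theorem 5

*Polar coordinates.* Start with $E_\circ(b^1)+E_\circ(b^2)$, which is Morse–Bott along the torus $\gamma\times\gamma$. On this torus, the linear function $z=Z(b^1)-Z(b^2)$ has the form
$$Z(\gamma(\vartheta+s))-Z(\gamma(\vartheta))=sY(\vartheta,s),$$
where $Y$ is analytic and $Y(\vartheta,0)=Z(\gamma'(\vartheta))$. By Theorem 4(c), $\theta=\arg Y$ and $t=s|Y|$ are analytic coordinates on an annulus around the diagonal $s=0$. In these coordinates $z=te^{i\theta}$. In particular, $z$ vanishes on the whole circle $t=0$.

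*Assembly.* Attach basic cells to $\mathrm{Re}\,z$, $\mathrm{Im}\,z$ and $\mathrm{Re}\,z+\mathrm{Im}\,z$. For each $P\in\mathcal P$, some linear combination $\ell_P$ of their outputs equals $t^2P(\theta)+O(t^3)$ on the resulting annulus of critical points.

Take $P_1,\dots,P_m$ and $M$ from Lemma 13, and put $P_0\equiv1$. To each $\ell_{P_j}$ with $j\ge1$, attach a cell from Lemma 12(b), and call its distinguished coordinate $u_j$. To $\ell_{P_0}$, attach a regular cell with potential $2M\tau^{2\alpha}+O(\tau^{2\alpha+1})$. Denote the inputs and potentials of these cells by $\iota_j$ and $V_j$.

By (9) and Lemma 11, the resulting objective has the local decomposition
$$E=E_*+\sum_{j=0}^mV_j(\iota_j)+\sum_{j=1}^m\Psi(u_j). \tag{12}$$
Here $E_*$ is analytic, vanishes on an analytic annulus $\mathcal M$ with coordinates $(\theta,t)$, and is Morse–Bott along $\mathcal M$. On $\mathcal M$,
$$\iota_j=t^2P_j(\theta)+O(t^3),\qquad u_j=t^4P_j(\theta)^2+O(t^5). \tag{13}$$
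Let $\mathcal C$ be the circle $t=0$ in $\mathcal M$. All coordinates other than the $u_j$ are positive on $\mathcal C$.

*Equalizing the diagonal.* Take $r\ge1+1/\varepsilon$ copies $b^1,\dots,b^r$ of all the variables and form
$$\sum_{a=1}^rE(b^a)+\frac12\sum_j\frac{D-A_{jj}}{r-1}\sum_{a<a'}(b_j^a-b_j^{a'})^2.$$
For large $D$, this is an objective whose matrix has the required entries. We replace $\mathcal M$ and $\mathcal C$ by their diagonal copies, on which the added term vanishes together with its gradient.

On $\mathcal C$, the Hessian preserves the diagonal subspace $\{b^1=\dots=b^r\}$ and its orthogonal complement. On the former it acts as the old Hessian. On the latter it is positive definite for large $D$. Thus (12), (13) and the properties of $E_*$ persist near $\mathcal C$, with each term in the sums repeated $r$ times. We keep the notation and replace $M$ by $rM$.

*The estimates.* The normal bundle of $\mathcal M$ along $\mathcal C$ is an orientable bundle over a circle, so it has a smooth periodic frame $\mathsf N(\theta)$. Define coordinates by
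$$b=b_{\mathcal M}(\theta,t)+\mathsf N(\theta)w,$$
where $b_{\mathcal M}$ parametrizes $\mathcal M$.

The two sums in (12) vanish on $\mathcal C$ together with their first and second derivatives. This proves (a). On $\mathcal M$ we have $\nabla E_*=0$, $V_j'(\iota_j)=O(t^{d-2})$ and $\Psi'(u_j)=O(t^{d-4})$. This proves (b).

Now let $t>0$ and $\|w\|\le Kt^{d-5}$. Each error bound below also holds after applying $\partial_\theta$ or $t\partial_t$ at fixed $w$. Since $E_*$ and $\partial_wE_*$ vanish at $w=0$, and $d\ge14$,
$$E_*=O(\|w\|^2)=O(t^{2d-10})=O(t^{d+1}).$$
By (13),
$$\iota_j=t^2P_j(\theta)(1+O(t)),\qquad u_j=t^4P_j(\theta)^2(1+O(t)).$$
In particular, all $b_j$ are positive. In $V_j(\iota_j)+\Psi(u_j)$, the terms $\mp c_0t^dP_j^{2\alpha}$ cancel. Since $4\beta=d+10di$, we obtain
$$E=t^d\Big(2M+\mathrm{Re}\Big[t^{10di}\,c_1\sum_{j\ge1}P_j^{2\beta}\Big]+O(t)\Big).$$
Lemma 13 now gives (2) for small $t$. ∎

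### B.3 The Proof of Theorem 6

We use a discrete form of the topological method of Ważewski (1947).

*Step 1: the transverse dynamics are hyperbolic.* By (3), $T$ fixes every point of $\mathcal C$. At $(\theta,0,0)$, let $G(\theta)$ be the $w$-derivative of the $w$-component of $T$, and let $H(\theta)=\partial_w^2E$. By Theorem 5(a), the full Hessian in these coordinates is $\mathrm{diag}(0,0,H)$, and $H$ is invertible.

Apply the second inequality of (3) at $(\theta,0,sw)$, divide by $s^2$, and let $s\to0$. This shows that $G^THG-H$ is negative definite. Hence $G$ has no eigenvalue of modulus one, since a corresponding eigenvector $v$ would satisfy $v^*(G^THG-H)v=0$.

The stable and unstable subspaces of $G(\theta)$ depend continuously on $\theta$. Give them the squared norms $\sum_{n\ge0}\|G^nv\|^2$ and $\sum_{n\ge0}\|G^{-n}v\|^2$, respectively. On the double cover of the circle both have continuous orthonormal frames. We obtain a continuous, invertible, $4\pi$-periodic matrix $Q(\theta)$ and a number $q<1$ such that
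$$Q^{-1}GQ=\mathrm{diag}(G_s,G_u),\qquad\|G_s\|\le q,\quad\|G_u^{-1}\|\le q.$$

Lift $\theta$ to $\mathbb R$. For $t>0$, use the coordinates
$$\varphi=10d\log t+2\theta,\qquad\xi=(\xi^s,\xi^u)=t^{5-d}Q(\theta)^{-1}w,$$
and consider the region
$$\mathcal B=\big\{\theta\ge\theta_*,\quad\pi/3\le\varphi\le5\pi/3,\quad\|\xi^s\|\le1,\quad\|\xi^u\|\le1\big\}.$$
Below, $o(1)$ is uniform on $\mathcal B$ as $\theta_*\to\infty$. Since $t^d=e^{(\varphi-2\theta)/10}$, we have $t=o(1)$. So Theorem 5(c) applies on $\mathcal B$ for large $\theta_*$.

Mark the coordinates of $T(b)$ by a plus sign. By Theorem 5(b) and (3), $T(b)-b=O(t^{d-5})$ on $\mathcal B$. Hence $\theta^+-\theta$, $t^+/t-1$ and $\varphi^+-\varphi$ are all $o(1)$. Because $T$ is $C^1$ and moves $(\theta,t,0)$ by $O(t^{d-4})$,
$$w^+=(G(\theta)+o(1))w+O(t^{d-4}).$$
Therefore
$$\xi^+=\mathrm{diag}(G_s(\theta),G_u(\theta))\,\xi+e(\theta,\varphi,\xi),$$
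where $e$ is continuous and $\|e\|\le1-q$ for large $\theta_*$.

*Step 2: an orbit of a truncated map.* Let $\widehat T$ keep $\xi^+$ and project $(\theta^+,\varphi^+)$ onto $[\theta_*,\infty)\times[\pi/3,5\pi/3]$. Fix $(\theta_0,\varphi_0)=(\theta_*+10,\pi)$ and a horizon $n$.

Take any $\xi_0,\dots,\xi_n$ in the product of the two unit balls. Define $(\theta_{j+1},\varphi_{j+1})$ recursively as the first two coordinates of $\widehat T(\theta_j,\varphi_j,\xi_j)$, and let $e_j=e(\theta_j,\varphi_j,\xi_j)$. For $0\le j<n$, set
$$\tilde\xi_{j+1}^s=G_s(\theta_j)\xi_j^s+e_j^s,\qquad\tilde\xi_j^u=G_u(\theta_j)^{-1}(\xi_{j+1}^u-e_j^u),$$
and set $\tilde\xi_0^s=0$ and $\tilde\xi_n^u=0$.

Since $q+(1-q)=1$ and $q(2-q)\le1$, this is a continuous self-map of a product of closed balls. By Brouwer's theorem it has a fixed point, which is an orbit of $\widehat T$ of length $n$ in $\mathcal B$. Letting $n\to\infty$ along a subsequence on which $\xi_0$ converges, we obtain an infinite orbit $b_0,b_1,\dots$ of $\widehat T$ in $\mathcal B$.

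*Step 3: the truncation never acts.* Suppose that it first acts on the step from $b_n$. Then $b_0,\dots,b_n$ is an orbit of $T$, so $E_j=E(b_j)$ is nonincreasing for $j\le n$. On $\mathcal B$, formula (2) gives
$$E=Me^{(\varphi-2\theta)/10}(2+\cos\varphi+R)\in\big[Me^{-\theta/5},\,5Me^{-\theta/5}\big]. \tag{14}$$
Thus $\theta_n\ge\theta_0-5\log5>\theta_*+1$, and the truncation must concern $\varphi$. So $\varphi_n$ is within $o(1)$ of $\pi/3$ or of $5\pi/3$.

Let $I$ be $[\pi/3,2\pi/3]$ or $[4\pi/3,5\pi/3]$ accordingly. Let $l$ be the least index such that $\varphi_l,\dots,\varphi_n\in I$. Since $\varphi_0=\pi$, we have $l\ge1$, and $\varphi_l$ is within $o(1)$ of the endpoint of $I$ nearer to $\pi$.

For $\varphi\in I$ we have $|\sin\varphi|\ge\sqrt3/2$, so
$$|t\partial_tE|=Mt^d\,\big|d(2+\cos\varphi+R)-10d\sin\varphi+t\partial_tR\big|\ge6dMt^d.$$
Hence $\|\nabla E\|\ge c'E^{1-1/d}$ there, for some $c'>0$. By (3) and the concavity of $s^{1/d}$, for $l\le j<n$,
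$$\|b_{j+1}-b_j\|\le\frac Cc\cdot\frac{E_j-E_{j+1}}{\|\nabla E(b_j)\|}\le C'\big(E_j^{1/d}-E_{j+1}^{1/d}\big).$$
The path from $b_l$ to $b_n$ thus has length at most $C'E_l^{1/d}=o(1)$, and so $\theta_n-\theta_l=o(1)$.

Since $\cos\varphi_l=-\frac12+o(1)$ and $\cos\varphi_n=\frac12+o(1)$, formula (14) yields
$$\frac{E_n}{E_l}\ge e^{-\pi/30}\,\frac{2.49}{1.51}-o(1)>1$$
for large $\theta_*$. This contradicts descent. Hence $(b_j)$ is an orbit of $T$.

*Step 4: the limit points.* By (3) and $E>0$ on $\mathcal B$, we have $\nabla E(b_j)\to0$. On the other hand, on $\mathcal B$,
$$\Big(\partial_\theta-\frac{t\partial_t}{5d}\Big)E=Mt^d\Big(-\frac{2+\cos\varphi+R}5+\partial_\theta R-\frac{t\partial_tR}{5d}\Big)<0.$$
So $\|\nabla E\|$ is bounded away from zero on each compact set $\mathcal B\cap\{\theta\le\Theta\}$.

It follows that $\theta_j\to\infty$, and hence $t_j\to0$ and $w_j\to0$. Since also $\theta_{j+1}-\theta_j\to0$, the set of limit points is exactly $\mathcal C$. The orbit is positive by Theorem 5(c). It lies in any given neighborhood of $\mathcal C$ once $\theta_*$ is large. ∎

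### B.4 The Proof of Theorem 7

Take $\Phi$ from Theorem 4 and $E$ from Theorem 5.

*The algorithms satisfy (3).* Apply any of the four algorithms locally to $E/D$, using the $C^3$ extension of $\Phi$ in place of $\Phi(|\cdot|)$. Each update minimizes, over one coordinate or over all of them, a strongly convex function that majorizes $E/D$ and agrees with it to first order at the current point. By the implicit function theorem, the update is a $C^1$ map near $\mathcal C$.

Each step is comparable in size to the corresponding partial gradient at the current point. It decreases $E$ by at least a constant times its squared length. Since $\nabla E$ is Lipschitz, the total step in one iteration is comparable to $\|\nabla E(b)\|$. This gives (3).

Theorem 6 now supplies a positive orbit for each algorithm, within distance $1$ of $\mathcal C$. The true subproblems, which use $|b_j|$, are strictly convex because $D>\zeta(\Phi)$ and $A$ is positive definite. A positive stationary point of such a subproblem is its unique minimizer. So these are orbits of the true algorithms.

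*Starting at zero.* From now on, read $E$ with $\Phi(|b_j|)$. Let $b^{(0)},b^{(1)},\dots$ be the CD orbit, and put $g_j=\sum_{l>j}A_{jl}b^{(0)}_l$. For a large number $S$, define
$$a_1=DS+\Phi'(S),\qquad W=Sa_1,\qquad a_2=DW+\Phi'(W).$$
Add a first coordinate $v_1$ and a last coordinate $v_2$, and let
$$\widetilde E(v_1,b,v_2)=E(b)+\sum_{l=1}^2\Big(\frac D2v_l^2-a_lv_l+\Phi(|v_l|)\Big)+\frac{v_1(g^Tb+v_2)}S.$$
Its matrix $\widetilde A$ differs from $\mathrm{diag}(D,A,D)$ only by off-diagonal entries of order $1/S$. For large $S$ it is positive definite and obeys the same entry bounds as $A$.

Run CD from zero. The first update gives $v_1=S$. The resulting term $g^Tb$ makes the subproblem for each $b_j$ identical to the one in the sweep from $b^{(0)}$. The first sweep therefore produces $b=b^{(1)}$. It ends with $|v_2-W|\le1/(D-\zeta(\Phi))$, by strong convexity.

In the second sweep, the linear coefficient of $v_1$ is $(g^Tb+v_2-W)/S$. For large $S$, its absolute value is below $\Phi'(0)=1$ for all $b$ within distance $1$ of $\mathcal C$. Hence $v_1$ becomes $0$, then $b$ becomes $b^{(2)}$, and then $v_2$ becomes $W$. By induction, the $n$-th iterate is $(0,b^{(n)},W)$ for all $n\ge2$. The limit points form the curve $\{0\}\times\mathcal C\times\{W\}$.

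The same bound shows that, if $(b^{(n)})$ is the orbit found for PALM, PG or LLA, then $(0,b^{(n)},W)$ satisfies the optimality conditions of that algorithm's updates for $\widetilde E$.

*The data.* Let $O$ be a $(p+3)\times(p+2)$ matrix whose columns are orthonormal and orthogonal to $\mathbf 1$. Put
$$X=O(\widetilde A/D)^{1/2},\qquad\lambda=1/D.$$
Since $X$ has full column rank, we can choose $y$ so that (1) equals $\widetilde E/D$ up to a constant. This proves (i)–(iv). Part (v) follows from (iii), (F1) and (F2). ∎

### B.5 The Proof of Proposition 8

(a) The function $\Phi$ is analytic on a neighborhood of $[0,\infty)$. So $F$ agrees with an analytic function on each closed orthant, and it is continuous and subanalytic. Now apply (F1)–(F3).

(b) Suppose that the set of limit points contains a local minimizer $b^*$ and at least one other point. By (F1), every neighborhood of $b^*$ contains infinitely many limit points, all with value $F(b^*)$. Those close to $b^*$ are local minimizers too. Two of them, $b\ne b'$, have the same sign vector.

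The function $f(s)=F(b+s(b'-b))$ is then smooth near $[0,1]$. Since $\Phi''''<0$ on $(0,\infty)$, the function $f''$ is strictly concave. Local minimality gives $f''(0),f''(1)\ge0$, so $f''>0$ on $(0,1)$. This contradicts $f'(0)=f'(1)=0$.

(c) Fix a sign vector with nonempty support $S$. Critical points with this sign vector are zeros of the smooth map
$$(b_S,y)\longmapsto X_S^T(X_Sb_S-y)+\lambda\big(\mathrm{sgn}(b_j)\Phi'(|b_j|)\big)_{j\in S}.$$
Suppose that $v$ is orthogonal to the range of its derivative. Variation of $y$ gives $X_Sv=0$. Variation of $b_S$ then gives $\Phi''(|b_j|)v_j=0$ for all $j\in S$, so $v=0$. Thus the map is a submersion.

By the parametric form of Sard's theorem, for almost every $y$ its zeros in $b_S$ are isolated. There are finitely many sign vectors, so for almost every $y$ the critical set of $F$ is countable. A nonempty connected subset of a countable set in $\mathbb R^p$ is a single point, and (F1) completes the proof. ∎

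## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16, 2005.

H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods. *Mathematical Programming*, 137, 2013.

J. Bolte, A. Daniilidis, and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM Journal on Optimization*, 17, 2007.

J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195, 2022.

J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Mathematical Programming*, 146, 2014.

P. Breheny and J. Huang. Coordinate descent algorithms for nonconvex penalized regression, with applications to biological feature selection. *Annals of Applied Statistics*, 5, 2011.

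J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96, 2001.

Y. Hu, C. Li, K. Meng, and X. Yang. Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems. arXiv:1708.07010, 2017.

Y. Jiao, D. Li, M. Liu, and X. Lu. Coordinate descent for MCP/SCAD penalized least squares converges linearly. arXiv:2109.08850, 2021.

V. Kaloshin and K. Zhang. Density of convex billiards with rational caustics. arXiv:1706.07968, 2017.

A. B. Kempe. On a general method of describing plane curves of the $n$th degree by linkwork. *Proceedings of the London Mathematical Society*, 7, 1876.

K. Khare and B. Rajaratnam. Convergence of cyclic coordinatewise $\ell_1$ minimization. arXiv:1404.5100, 2014.

R. Mazumder, J. H. Friedman, and T. Hastie. SparseNet: Coordinate descent with nonconvex penalties. *Journal of the American Statistical Association*, 106, 2011.

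J. Palis and W. de Melo. *Geometric Theory of Dynamical Systems*. Springer, 1982.

M. J. D. Powell. On search directions for minimization algorithms. *Mathematical Programming*, 4, 1973.

M. Tao. Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods. arXiv:2608.20859, 2026.

R. Tibshirani. Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B*, 58, 1996.

T. Ważewski. Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Annales de la Société Polonaise de Mathématique*, 20, 1947.

Y. Xu and W. Yin. A globally convergent algorithm for nonconvex optimization based on block coordinate update. *Journal of Scientific Computing*, 72, 2017.

C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, 38, 2010.

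Z. Zhang. Nonconvex penalization in sparse estimation: An approach based on the Bernstein function. arXiv:1510.08633, 2015.

H. Zou and R. Li. One-step sparse estimates in nonconcave penalized likelihood models. *Annals of Statistics*, 36, 2008.
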